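# On a Minimax Problem of Ricceri: a Sharp Bound Beyond Concave Perturbations

Claude

*Autonomous unpublished manuscript*

Let $X$ be a non-empty set, $\Lambda$ a non-empty convex set in a real vector space, and $f:X\times\Lambda\to\mathbb R$ a function which is affine in $\lambda$ and, for each $\lambda$, bounded below in $x$. Let $\delta\ge0$, and suppose that

$$\inf_{x\in X}\sup_{\lambda\in\Lambda}\,(f(x,\lambda)+\rho(\lambda))\le\sup_{\lambda\in\Lambda}\inf_{x\in X}\,(f(x,\lambda)+\rho(\lambda))+\delta$$

for every linear functional $\rho$. We prove, with no topological assumption, that

$$\inf_{x\in X}\sup_{\lambda\in\Lambda}\,(f(x,\lambda)+h(\lambda))\le\sup_{\lambda\in\Lambda}\inf_{x\in X}\,(f(x,\lambda)+h(\lambda))+2\delta$$

for every $h:\Lambda\to\mathbb R$ such that all the functions $f(x,\cdot)+h$ are quasi-concave. The factor $2$ is optimal whenever some linear functional is bounded and non-constant on $\Lambda$. It can be replaced by $1$ if $h$ is concave or if $\Lambda=[0,+\infty[$.

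*Keywords:* Minimax problem; Minimax gap; Quasi-concave function; Linear perturbation; Convexlike function

*AMS 2020 Subject Classifications:* 49J35, 26B25, 90C47

## 1. INTRODUCTION

In what follows, $X$ is a non-empty set, $V$ is a real vector space with algebraic dual $V'$, and $\Lambda\subseteq V$ is non-empty and convex. Given $\Phi:X\to\mathbb R$ and $\Psi:X\to V'$, we put

$$f(x,\lambda)=\Phi(x)+\langle\Psi(x),\lambda\rangle .$$

Our only standing assumption is that

$$g(\lambda):=\inf_{x\in X}f(x,\lambda)>-\infty\qquad\text{for all }\lambda\in\Lambda. \tag{1}$$

For $h:\Lambda\to\mathbb R$, we write

$$\alpha(h)=\sup_{\lambda\in\Lambda}\inf_{x\in X}\,(f(x,\lambda)+h(\lambda)),\qquad \beta(h)=\inf_{x\in X}\sup_{\lambda\in\Lambda}\,(f(x,\lambda)+h(\lambda)),$$

so that $-\infty<\alpha(h)\le\beta(h)\le+\infty$. We set $\operatorname{gap}(h)=\beta(h)-\alpha(h)$ if $\alpha(h)$ is finite, and $\operatorname{gap}(h)=0$ otherwise.

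The existence of a continuous concave $h$ with $\operatorname{gap}(h)>0$ is the key hypothesis of Ricceri's three critical points theorem ([9,10]). Ricceri asked ([9], Remark 5.2) whether such an $h$ can exist when all linear functions have zero gap. Cordaro ([2], Theorem 1) showed that it cannot, for $\Lambda=[0,+\infty[$. In his setting, $X$ is a weakly closed unbounded subset of a separable reflexive Banach space, $\Phi,\Psi$ are sequentially weakly lower semicontinuous, and each $f(\cdot,\lambda)$ is coercive. He later treated arbitrary intervals ([3]). Mosconi ([7]) reached the same conclusion for convex sets with non-empty interior in $\mathbb R^n$, with $f$ concave and upper semicontinuous in $\lambda$, and coercive and lower semicontinuous in $x$.

These results concern concave perturbations, and they compare only the vanishing of the gaps. A larger class of perturbations is relevant to multiplicity theory. Let us call $h:\Lambda\to\mathbb R$ *admissible* if $f(x,\cdot)+h$ is quasi-concave for every $x\in X$. Suppose that $X$ is a topological space, $V$ is a topological vector space, and each $f(\cdot,\lambda)$ is lower semicontinuous with compact sublevel sets. Then, by Theorem 1.1 of [11], any continuous admissible $h$ with positive gap yields a $\lambda$ for which $f(\cdot,\lambda)$ has two global minima.

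Concave functions are admissible, but the converse is false. For instance, if $\Lambda=[0,+\infty[$ and $\Psi\ge0$, every function that is non-decreasing on some interval $[0,c]$ and concave on $[c,+\infty[$ is admissible. When $\Psi(X)$ is a ball centred at the origin, admissibility is, up to sign, the robust quasi-convexity studied in [1,8].

We show that the gap of every admissible function is controlled by

$$\delta=\sup_{\rho\in V'}\operatorname{gap}(\rho),$$

with an optimal constant which does not depend on the dimension.

**Theorem 1** *Assume (1). For every admissible $h:\Lambda\to\mathbb R$, one has*

$$\operatorname{gap}(h)\le2\delta. \tag{2}$$

*Moreover:*

*(a) If some linear functional is bounded and non-constant on $\Lambda$, then there are $X,\Phi,\Psi$ satisfying (1), and an admissible $h$, such that $\delta=1$ and $\operatorname{gap}(h)=2$.*

*(b) An admissible $h$ satisfies $\operatorname{gap}(h)\le\delta$ in each of the following cases:*

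- *(b₁) $h$ is concave;*
- *(b₂) the set $\{\langle\Psi(x),\lambda-\mu\rangle:x\in X\}$ is an interval for all $\lambda,\mu\in\Lambda$;*
- *(b₃) $V=\mathbb R$ and $\Lambda=[0,+\infty[$.*

*In case (b₁), $f$ may be any real function on $X\times\Lambda$ which is concave in $\lambda$ and satisfies (1).*

Under a compactness condition, fewer linear functionals need to be tested. The condition is:

(C) $X$ is a topological space, $f(\cdot,\lambda)$ is lower semicontinuous for every $\lambda\in\Lambda$, and $f(\cdot,\lambda_0)$ has compact sublevel sets for some $\lambda_0\in\Lambda$.

Let $\mathcal P$ be the set of finite convex combinations of the functions $f(x,\cdot)$, $x\in X$, and put

$$\kappa=\sup_{p\in\mathcal P}\ \inf_{x\in X}\ \sup_{\lambda\in\Lambda}\,(f(x,\lambda)-p(\lambda)),\qquad \delta_0=\sup_{\rho\in\operatorname{conv}\Psi(X)}\operatorname{gap}(-\rho).$$

The number $\kappa$ measures how far $f$ is from being convexlike in $x$, in the sense of Fan ([5]).

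**Theorem 2** *Assume (1). The following are equivalent:*

*(i) $\alpha(\rho)=\beta(\rho)$ for every $\rho\in V'$.*

*(ii) $\alpha(h)=\beta(h)$ for every admissible $h$.*

*If (C) also holds, then $\delta=\delta_0=\kappa$, and (i), (ii) are equivalent to each of the following:*

*(iii) $\alpha(-\rho)=\beta(-\rho)$ for every $\rho\in\operatorname{conv}\Psi(X)$.*

*(iv) For all $x,y\in X$ and $s\in[0,1]$, there is $z\in X$ such that $f(z,\cdot)\le sf(x,\cdot)+(1-s)f(y,\cdot)$ on $\Lambda$.*

In particular, under (C), continuous functionals suffice when $\Psi$ takes its values in a topological dual. In the setting of [2], both (1) and (C) hold for the weak topology, by the Eberlein–Šmulian theorem. There, (b₃) says that the supremum of the gaps over all admissible functions equals the supremum over the linear ones. Cordaro's answer to Ricceri is the case in which $\delta=0$ and $h$ is concave. Mosconi's reduction to affine perturbations is contained in the last assertion of Theorem 1. Under his hypotheses, however, (2) is false (Example 1).

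Case (b₁) is an application of the Hahn–Banach theorem. The implication (iv) ⇒ (ii) is related to the minimax theorems of Terkelsen ([14]) and Simons ([12]), which mix algebraic conditions with connectedness. The main new point is estimate (2). It rests on Lemma 5, which treats any number of points of $\Lambda$ at once, with a total loss of $\kappa$. To obtain it, we reduce the problem to the edges of a simplex, and then balance all the edges simultaneously by a fixed point argument.

## 2. PRELIMINARY LEMMAS

We denote by $e_1,\dots,e_n$ the canonical basis of $\mathbb R^n$, by $a\cdot t$ the scalar product, and by $\Delta_n$ the convex hull of $e_1,\dots,e_n$. For a non-empty $S\subseteq\{1,\dots,n\}$, the face spanned by $\{e_i:i\in S\}$ is $\Delta_S$.

For $h:\Lambda\to\mathbb R$, we introduce the auxiliary value

$$\widehat\alpha(h)=\sup\Big\{g\Big(\sum_{i=1}^nw_i\mu_i\Big)+\sum_{i=1}^nw_ih(\mu_i)\ :\ n\ge1,\ w\in\Delta_n,\ \mu_1,\dots,\mu_n\in\Lambda\Big\}.$$

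The first lemma is proved by the usual sandwich argument (see, for instance, [13]). It uses only that $g$ is real-valued and concave.

**Lemma 1** *For every $h:\Lambda\to\mathbb R$, one has $\beta(h)\le\widehat\alpha(h)+\delta$.*

**Proof** We may assume that $m=\widehat\alpha(h)$ is finite. The set

$$C=\operatorname{conv}\{(\mu,m-h(\mu)):\mu\in\Lambda\}-\{(\lambda,r):\lambda\in\Lambda,\ r\le g(\lambda)\}$$

is convex in $V\times\mathbb R$. So $K=\bigcup_{s>0}sC$ is a convex cone. Its projection on $V$ is the linear subspace $W=\bigcup_{s>0}s(\Lambda-\Lambda)$. By the definition of $m$, if $(0,r)\in K$ then $r\ge0$.

For $v\in W$, put $q(v)=\inf\{r:(v,r)\in K\}$. If $(v,r)$ and $(-v,r')$ belong to $K$, then $r+r'\ge0$. Hence $q$ is real-valued, and it is sublinear because $K$ is a convex cone. The Hahn–Banach theorem gives $\rho\in V'$ with $\rho\le q$ on $W$. In particular,

$$\rho(\mu)-\rho(\lambda)\le m-h(\mu)-g(\lambda)\qquad\text{for all }\lambda,\mu\in\Lambda.$$

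Thus $\alpha(-\rho)=\sup_\Lambda(g-\rho)$ is finite, and $h\le m-\alpha(-\rho)-\rho$ on $\Lambda$. It follows that

$$\beta(h)\le m-\alpha(-\rho)+\beta(-\rho)\le m+\delta.\qquad\square$$

The next lemma and its corollary follow the classical separation proof of Fan's minimax theorem, keeping track of the error $\kappa$.

**Lemma 2** *One has $0\le\kappa\le\delta_0\le\delta$. Suppose that $\kappa$ is finite, and let $\mu_1,\dots,\mu_n\in\Lambda$ and $a\in\mathbb R^n$ satisfy*

$$g\Big(\sum_it_i\mu_i\Big)\le a\cdot t\qquad\text{for all }t\in\Delta_n.$$

*Then, for each $\varepsilon>0$, there is $x\in X$ such that $f(x,\mu_i)\le a_i+\kappa+\varepsilon$ for all $i$.*

**Proof** Fix $\lambda\in\Lambda$. Taking $p=f(y,\cdot)$ in the definition of $\kappa$, we get $\kappa\ge g(\lambda)-f(y,\lambda)$ for all $y\in X$. So $\kappa\ge0$.

Each $p\in\mathcal P$ has the form $c+\rho$, with $c\in\mathbb R$ and $\rho\in\operatorname{conv}\Psi(X)$. Since $g\le p$, we have $\alpha(-\rho)\le c$, and so

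$$\inf_{x\in X}\sup_{\lambda\in\Lambda}\,(f(x,\lambda)-p(\lambda))=\beta(-\rho)-c\le\delta_0 .$$

Hence $\kappa\le\delta_0$. The inequality $\delta_0\le\delta$ is clear.

For the last assertion, consider the convex sets

$$\{(p(\mu_1),\dots,p(\mu_n)):p\in\mathcal P\}\quad\text{and}\quad\{b\in\mathbb R^n:b_i<a_i+\varepsilon/2\text{ for all }i\}.$$

If they were disjoint, separation would give $t\in\Delta_n$ with $\sum_it_ip(\mu_i)\ge a\cdot t+\varepsilon/2$ for all $p\in\mathcal P$. Since each $f(x,\cdot)$ is affine, we would get $g(\sum_it_i\mu_i)\ge a\cdot t+\varepsilon/2$, contrary to the assumption. So some $p\in\mathcal P$ satisfies $p(\mu_i)<a_i+\varepsilon/2$ for all $i$. It remains to choose $x$ with $f(x,\cdot)\le p+\kappa+\varepsilon/2$. $\square$

**Corollary 1** *If (C) holds, then $\kappa=\delta_0=\delta$.*

**Proof** It suffices to show that $\beta(\rho)\le\alpha(\rho)+\kappa$ whenever $\rho\in V'$ and the right-hand side is finite. Consider the closed sets

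$$\{x\in X:f(x,\mu)+\rho(\mu)\le\alpha(\rho)+\kappa+\varepsilon\},\qquad\mu\in\Lambda,\ \varepsilon>0.$$

They have the finite intersection property, by Lemma 2 with $a_i=\alpha(\rho)-\rho(\mu_i)$. Those with $\mu=\lambda_0$ are compact. So all of them have a common point, which gives the inequality. $\square$

The following two lemmas are finite-dimensional. The first is an observation of a kind familiar in low rank non-convex optimization (cf. [6]).

**Lemma 3** *Let $k:\Delta_n\to\mathbb R$ and $a,b\in\mathbb R^n$, with $t\mapsto k(t)-b\cdot t$ quasi-convex. If $k(t)\le a\cdot t$ at every $t\in\Delta_n$ with at most two non-zero coordinates, then the same inequality holds on all of $\Delta_n$.*

**Proof** Fix $t\in\Delta_n$ and consider the polytope

$$P=\{s\in\Delta_n:(a-b)\cdot s=(a-b)\cdot t\}.$$

If $s\in P$ has at least three non-zero coordinates, there is $v\ne0$, supported on those coordinates, with $\sum_iv_i=0$ and $(a-b)\cdot v=0$. Then $s\pm\eta v\in P$ for small $\eta>0$. Hence the vertices of $P$ have at most two non-zero coordinates.

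On $P$, the function $k(s)-a\cdot s$ differs from $k(s)-b\cdot s$ by a constant, so it is quasi-convex. Being non-positive at the vertices of $P$, it is non-positive at $t$. $\square$

In the proof of the next lemma we solve a linear complementarity problem by means of Brouwer's theorem. That existence argument is standard (see [4]).

**Lemma 4** *Let $w\in\Delta_n$ have positive coordinates, and let $G$ be a family of two-element subsets of $\{1,\dots,n\}$. For each $\{i,j\}\in G$, let two numbers $\sigma_{ij},\sigma_{ji}\in\,]0,+\infty[$ be given. Then there is $a\in[0,+\infty[^n$ such that*

$$\frac{a_i}{\sigma_{ij}}+\frac{a_j}{\sigma_{ji}}\ge1\qquad\text{for all }\{i,j\}\in G, \tag{3}$$

*and such that*

$$b\cdot w\le\max_{1\le i\le n}(b_i-a_i) \tag{4}$$

*for every $b\in\mathbb R^n$ with the following property:*

$$\text{for each }\{i,j\}\in G,\quad b_i-b_j\ge\sigma_{ij}\quad\text{or}\quad b_j-b_i\ge\sigma_{ji}. \tag{5}$$

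**Proof** If $G$ is empty, take $a=0$. Otherwise, for $y\in[0,1]^G$, define

$$a_i(y)=\frac1{w_i}\sum_{j:\{i,j\}\in G}y_{\{i,j\}}\,\sigma_{ij},\qquad c_{\{i,j\}}(y)=\frac{a_i(y)}{\sigma_{ij}}+\frac{a_j(y)}{\sigma_{ji}}.$$

Since $w_i\le1$, we have $c_E(y)\ge y_E$ for each $E\in G$. Therefore

$$y\mapsto\big(\max\{0,\,1+y_E-c_E(y)\}\big)_{E\in G}$$

is a continuous map of $[0,1]^G$ into itself. Let $y$ be a fixed point, and put $a=a(y)$. Then $c_E(y)\ge1$ for every $E$, which is (3). Moreover, $c_E(y)=1$ whenever $y_E>0$.

Let $b$ satisfy (5). Neither (4) nor (5) is affected if the same constant is added to all the $b_i$. So we may assume that $\max_i(b_i-a_i)=0$, and we must prove that $b\cdot w\le0$.

If $a_i=0$, then $b_i\le0$. If $y_{\{i,j\}}>0$, then both $a_i$ and $a_j$ are positive. Hence, by the definition of $a_i$,

$$b\cdot w\le\sum_{i:\,a_i>0}\frac{b_i}{a_i}\,w_ia_i=\sum_{\{i,j\}\in G:\ y_{\{i,j\}}>0}y_{\{i,j\}}\Big(\frac{\sigma_{ij}}{a_i}\,b_i+\frac{\sigma_{ji}}{a_j}\,b_j\Big). \tag{6}$$

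Fix a pair occurring in the last sum. By (5), we can name its elements so that $b_j\le b_i-\sigma_{ij}$. Put $\theta=a_i/\sigma_{ij}$. Since $c_{\{i,j\}}(y)=1$, we have $a_j/\sigma_{ji}=1-\theta$ and $0<\theta<1$. The corresponding bracket in (6) equals

$$\frac{(1-\theta)b_i+\theta b_j}{\theta(1-\theta)}\le\frac{b_i-\theta\sigma_{ij}}{\theta(1-\theta)}=\frac{b_i-a_i}{\theta(1-\theta)}\le0 .$$

So $b\cdot w\le0$. $\square$

**Lemma 5** *If $h$ is admissible, then $\widehat\alpha(h)\le\alpha(h)+\kappa$.*

**Proof** We may assume that $\alpha(h)$ and $\kappa$ are finite. Fix $\mu_1,\dots,\mu_n\in\Lambda$ and $w\in\Delta_n$. Discarding the points of zero weight, we may suppose that all $w_i$ are positive. For $t\in\Delta_n$ and $x\in X$, put

$$\mu(t)=\sum_it_i\mu_i,\qquad k(t)=\sum_it_ih(\mu_i)-h(\mu(t)),\qquad b^x_i=f(x,\mu_i)+h(\mu_i)-\alpha(h).$$

Then $k(e_i)=0$ for all $i$. Since $f(x,\cdot)$ is affine,

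$$b^x\cdot t-k(t)=f(x,\mu(t))+h(\mu(t))-\alpha(h).$$

Consequently, $t\mapsto k(t)-b^x\cdot t$ is quasi-convex for every $x$, and

$$g(\mu(t))+\sum_it_ih(\mu_i)-\alpha(h)=\inf_{x\in X}b^x\cdot t\le k(t)\qquad\text{for all }t\in\Delta_n. \tag{7}$$

We have to show that $\inf_xb^x\cdot w\le\kappa$.

**1st Step.** We apply Lemma 4. Let $G$ be the family of the pairs $\{i,j\}$ such that $k$ takes a positive value on the segment joining $e_i$ to $e_j$. For each such pair, taken in either order, put

$$\tau_{ij}=\sup_{0<s<1}\frac{k(se_i+(1-s)e_j)}{s}\in\,]0,+\infty].$$

Let $x\in X$ and $\{i,j\}\in G$, with the indices named so that $b^x_i\ge b^x_j$. At $t=se_i+(1-s)e_j$, quasi-convexity gives

$$k(t)\le b^x\cdot t+\max\{-b_i^x,-b_j^x\}=s(b^x_i-b^x_j).$$

Hence $b^x_i-b^x_j\ge\tau_{ij}$.

Since some of the $\tau_{ij}$ may be infinite, we truncate them. For each integer $N\ge1$, put $\sigma^N_{ij}=\min\{\tau_{ij},N\}$. Every $b^x$ satisfies (5) for these numbers. So Lemma 4 provides $a^N\in[0,+\infty[^n$ which satisfies (3) for the $\sigma^N_{ij}$, and such that

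$$b^x\cdot w\le\max_{1\le i\le n}(b^x_i-a^N_i)\qquad\text{for all }x\in X. \tag{8}$$

From now on, $N$ runs along a subsequence for which each $a_i^N$ converges to some $a_i\in[0,+\infty]$. By (8), the set $S=\{i:a_i<+\infty\}$ is non-empty.

**2nd Step.** We prove that

$$k(t)\le\sum_{i\in S}a_it_i\qquad\text{for all }t\in\Delta_S. \tag{9}$$

By Lemma 3, applied on the face $\Delta_S$ with any one of the vectors $b^x$, it suffices to consider $t\in\Delta_S$ with at most two non-zero coordinates. If $k(t)\le0$, the inequality is clear. Otherwise $t$ has exactly two non-zero coordinates $t_i,t_j$, and $\{i,j\}\in G$. For all large $N$, we have $k(t)\le\sigma^N_{ij}t_i$ and $k(t)\le\sigma^N_{ji}t_j$. So, by (3),

$$k(t)\le\Big(\frac{a_i^N}{\sigma^N_{ij}}+\frac{a_j^N}{\sigma^N_{ji}}\Big)k(t)\le a_i^Nt_i+a_j^Nt_j .$$

Passing to the limit, we obtain (9).

**3rd Step.** By (7) and (9),

$$g(\mu(t))\le\sum_{i\in S}t_i\,(a_i+\alpha(h)-h(\mu_i))\qquad\text{for all }t\in\Delta_S.$$

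Let $\varepsilon>0$. Lemma 2, applied to the points $\mu_i$ with $i\in S$, gives $x\in X$ such that $b^x_i\le a_i+\kappa+\varepsilon$ for all $i\in S$. Keep this $x$ fixed and let $N\to\infty$ in (8). The terms with $i\notin S$ tend to $-\infty$, so $b^x\cdot w\le\kappa+\varepsilon$. As $\varepsilon$ is arbitrary, the proof is complete. $\square$

On the half-line, the losses in Lemmas 1 and 5 do not add up.

**Lemma 6** *Let $V=\mathbb R$ and $\Lambda=[0,+\infty[$. If $h$ is admissible and $\operatorname{gap}(h)>\kappa$, then $\widehat\alpha(h)\le\alpha(h)$.*

**Proof** The assumption implies that $\alpha(h)$ and $\kappa$ are finite. We regard $\Psi$ as real-valued. The functions $u_x=f(x,\cdot)+h-\alpha(h)$ are quasi-concave, and $u_x\le f(x,\cdot)-g$. Fix $\varepsilon\in\,]0,1]$ with $\kappa+3\varepsilon<\operatorname{gap}(h)$, so that

$$\sup_\Lambda u_x>\kappa+3\varepsilon\qquad\text{for all }x\in X. \tag{10}$$

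For $\mu\ge0$, put

$$M(\mu)=\{x:f(x,\mu)\le g(\mu)+\varepsilon\},\qquad R(\mu)=\{x:u_x(\nu)>u_x(\mu)\text{ for some }\nu>\mu\}.$$

If $z\in R(\mu)$, quasi-concavity gives $u_z\le u_z(\mu)$ on $[0,\mu]$, that is,

$$h(\lambda)-h(\mu)\le\Psi(z)(\mu-\lambda)\qquad\text{for all }\lambda\in[0,\mu]. \tag{11}$$

**1st Step.** We show that, if $M(\mu)$ meets $R(\mu)$, then $M(\mu)\subseteq R(\mu)$.

Suppose that $x\in M(\mu)\cap R(\mu)$ and $y\in M(\mu)\setminus R(\mu)$. Then $u_y\le u_y(\mu)\le\varepsilon$ on $[\mu,+\infty[$. By (10), there is $\lambda_1\in[0,\mu[$ with $u_y(\lambda_1)>u_y(\mu)$, which means that

$$h(\lambda_1)-h(\mu)>\Psi(y)(\mu-\lambda_1).$$

Put $r=\inf_{R(\mu)}\Psi$. Comparison with (11) shows that $\Psi(y)<r\le\Psi(x)$. Moreover, (11) holds with $r$ in place of $\Psi(z)$.

Choose $r'\in\,]\Psi(y),r[$ with $(r-r')\mu\le\varepsilon$, and let $p$ be the convex combination of $f(x,\cdot)$ and $f(y,\cdot)$ whose slope is $r'$. Then $p(\mu)\le g(\mu)+\varepsilon$. For $\lambda\in[0,\mu]$, we get

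$$p(\lambda)+h(\lambda)\le p(\mu)+h(\mu)+(r-r')(\mu-\lambda)\le\alpha(h)+2\varepsilon.$$

Take $z\in X$ with $f(z,\cdot)\le p+\kappa+\varepsilon$ on $[0,+\infty[$. Letting $\lambda\to+\infty$, we see that $\Psi(z)\le r'<r$, so $z\notin R(\mu)$. Therefore

$$\sup_\Lambda u_z=\sup_{[0,\mu]}u_z\le\kappa+3\varepsilon,$$

which contradicts (10).

**2nd Step.** We show that, for each $L>0$, there is $x\in X$ with $u_x\le\varepsilon$ on $[0,L]$.

The function $g$ is finite, concave and upper semicontinuous on $[0,+\infty[$, hence continuous. If $x\in M(\mu)$, then

$$g(\mu+1)\le f(x,\mu)+\Psi(x)\le g(\mu)+1+\Psi(x).$$

So there is $B>0$ such that $\Psi\ge-B$ on $M(\mu)$ for all $\mu\in[0,L]$. Choose $0=\nu_0<\nu_1<\dots<\nu_m=L$ such that

$$B(\nu_i-\nu_{i-1})+|g(\nu_i)-g(\nu_{i-1})|\le\varepsilon/2\qquad(1\le i\le m),$$

and choose $x_0,\dots,x_m\in X$ with $f(x_i,\nu_i)\le g(\nu_i)+\varepsilon/2$. For $i\ge1$, we then have $x_i\in M(\nu_{i-1})\cap M(\nu_i)$. Since $f(x_i,\cdot)-g$ is convex, it follows that $u_{x_i}\le\varepsilon$ on $[\nu_{i-1},\nu_i]$.

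We check by induction that $u_{x_i}\le\varepsilon$ on $[0,\nu_i]$. This is clear for $i=0$. If it holds for $i-1$, then $x_{i-1}\in M(\nu_{i-1})\cap R(\nu_{i-1})$ by (10). The 1st Step gives $x_i\in R(\nu_{i-1})$. Hence $u_{x_i}\le u_{x_i}(\nu_{i-1})\le\varepsilon$ on $[0,\nu_{i-1}]$, which completes the induction. So $x=x_m$ has the required property.

Finally, given $\mu_1,\dots,\mu_n\ge0$ and $w\in\Delta_n$, apply the 2nd Step with $L>\max_i\mu_i$. We obtain

$$g\Big(\sum_iw_i\mu_i\Big)+\sum_iw_ih(\mu_i)\le\sum_iw_i\,(f(x,\mu_i)+h(\mu_i))\le\alpha(h)+\varepsilon .$$

Since $\varepsilon$ can be taken arbitrarily small, the lemma follows. $\square$

## 3. PROOFS OF THEOREMS 1 AND 2

**Proof of Theorem 1** Let $h$ be admissible. Lemmas 1, 5 and 2 give

$$\beta(h)\le\widehat\alpha(h)+\delta\le\alpha(h)+\kappa+\delta\le\alpha(h)+2\delta,$$

which proves (2).

*(a)* By assumption, there is an affine function $\ell$ on $V$ with $\inf_\Lambda\ell=-1$ and $\sup_\Lambda\ell=1$. Take

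$$X=\{-1,1\},\qquad f(x,\lambda)=x\,\ell(\lambda),\qquad h=|\ell|.$$

The function $f(x,\cdot)+h=2\max\{x\ell,0\}$ is a monotone function of $\ell$, so it is quasi-concave. Clearly $\alpha(h)=0$ and $\beta(h)=2$. On the other hand, $\mathcal P=\{s\ell:|s|\le1\}$, and

$$\min_{x\in X}\sup_{\lambda\in\Lambda}\,(x-s)\ell(\lambda)=1-|s|\qquad(|s|\le1).$$

Hence $\kappa=1$. Condition (C) holds for the discrete topology, so $\delta=1$ by Corollary 1.

*(b₁)* If $h$ is concave, Jensen's inequality gives $\widehat\alpha(h)\le\alpha(h)$, and Lemma 1 yields the conclusion. This argument needs only that $g$ be real-valued and concave. So it also proves the last assertion of the theorem.

*(b₂)* Let $p\in\mathcal P$ and $\lambda,\mu\in\Lambda$. The assumption provides $x\in X$ with $p(\lambda)-p(\mu)=\langle\Psi(x),\lambda-\mu\rangle$. Then $p-f(x,\cdot)$ is constant on the segment joining $\lambda$ to $\mu$, so $p+h$ is quasi-concave on that segment. Thus $h$ is admissible for the function $\tilde f(p,\lambda)=p(\lambda)$, defined on $\mathcal P\times\Lambda$.

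Replacing $f$ by $\tilde f$ does not change $g$, $\alpha(h)$ or $\widehat\alpha(h)$, while it changes $\kappa$ into $0$. Hence Lemma 5, applied to $\tilde f$, gives $\widehat\alpha(h)\le\alpha(h)$. We conclude by Lemma 1, applied to $f$.

*(b₃)* If $\operatorname{gap}(h)\le\kappa$, the conclusion follows from $\kappa\le\delta$. Otherwise it follows from Lemmas 6 and 1. $\square$

**Proof of Theorem 2** Assertion (i) means that $\delta=0$, so (i) ⇒ (ii) follows from (2). The converse holds because linear functionals are admissible.

Now assume (C). By Corollary 1, $\delta=\delta_0=\kappa$. So each of (i) and (iii) is equivalent to $\kappa=0$.

Suppose that $\kappa=0$, and let $p\in\mathcal P$. The sets

$$\{z\in X:f(z,\cdot)\le p+\varepsilon\text{ on }\Lambda\},\qquad\varepsilon>0,$$

are nested, non-empty, closed and compact. A common point $z$ satisfies $f(z,\cdot)\le p$, which gives (iv). Conversely, assume (iv). By induction on the number of terms in a convex combination, every $p\in\mathcal P$ majorizes some $f(z,\cdot)$. Hence $\kappa=0$. $\square$

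We end with three examples on the role of the hypotheses. In each of them $\delta=0$, while $\operatorname{gap}(h)>0$.

**Example 1** *In (2), it is not enough that $f$ be concave in $\lambda$.* Take $X=\{-1,1\}$, $\Lambda=[-1,1]$ and $f(x,\lambda)=\min\{x\lambda,0\}$. Then $g(\lambda)=-|\lambda|$. For $\rho\ge0$,

$$\alpha(\rho)=\max\{\rho-1,0\}=\sup_{\lambda\in\Lambda}\,(f(-1,\lambda)+\rho\lambda),$$

so $\operatorname{gap}(\rho)=0$. The case $\rho\le0$ is symmetric. For $h(\lambda)=|\lambda|$, the functions $f(x,\lambda)+h(\lambda)=\max\{x\lambda,0\}$ are continuous and quasi-concave in $\lambda$. Yet $\alpha(h)=0$ and $\beta(h)=1$.

**Example 2** *Quasi-concavity cannot be weakened to connectedness of the superlevel sets.* Let $X=\Lambda$ be the closed Euclidean unit disc in $\mathbb R^2$, and take $f(x,\lambda)=x\cdot\lambda$ and $h(\lambda)=\|\lambda\|$. Then $\delta=\kappa=0$ by Corollary 1. Each function $f(x,\cdot)+h$ is non-decreasing along the radii, and each of its non-empty superlevel sets meets the unit circle in a connected set. So these superlevel sets are connected. However, $\alpha(h)=0$ and $\beta(h)=1$.

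**Example 3** *Assumption (1) cannot be omitted, even for continuous concave $h$.* Take $X=\mathbb R$, $\Lambda=[0,+\infty[^2$ and $f(x,\lambda)=x\lambda_2$. For $\rho\in\mathbb R^2$, one has $\alpha(\rho)=\sup_{\lambda_1\ge0}\rho_1\lambda_1$, and the choice $x=-\rho_2$ shows that $\beta(\rho)=\alpha(\rho)$. For $h(\lambda)=\sqrt{\lambda_1\lambda_2}$, one has $\alpha(h)=0$ and $\beta(h)=+\infty$.
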